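# Sharp Convergence Conditions for the Splitting of Composite Semimonotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alcantara, Dao and Takeda proved convergence of an abstract splitting scheme for affinely constrained semimonotone inclusions in two separate regimes, under a spectral bound on the stepsize. We prove a convergence theorem that contains theirs and rests on a single quadratic inequality. It covers the two regimes and their mixture, tolerates relative errors, and gives conditions for strong dual convergence and linear convergence. For finite-dimensional data, tested on two copies of the underlying spaces, the inequality is also necessary in each of the two regimes. It therefore determines the stepsize range and the relaxation threshold of the scheme exactly. We also allow a fixed linear gain in the update, and show that a gain satisfying the inequality exists precisely when two sign conditions hold. As an application, we obtain an explicit convergent scheme for forward operators that are only monotone and Lipschitz continuous, which answers a question of the same authors.

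**Mathematics Subject Classification (MSC 2020):** 47H05, 47J22, 47J25, 65K10.

## 1. Introduction

Given real Hilbert spaces $\mathcal H$, $\mathcal K$ and $\mathcal H'$, we study the problem

$$\text{find }x\in\mathcal H\text{ such that }0\in Ax+PB(Rx)+N_{\Omega_b}(x).\tag{1.1}$$

Here $A:\mathcal H\rightrightarrows\mathcal H$ is set-valued, $B:\mathcal K\to\mathcal K$ is single-valued, and $P:\mathcal K\to\mathcal H$, $R:\mathcal H\to\mathcal K$, $M:\mathcal H'\to\mathcal H$ are bounded and linear. The last term is the normal cone to $\Omega_b=\{x:M^*x=b\}$. We write $\Omega=\ker M^*$ and always suppose that (1.1) is solvable.

Alcantara, Dao and Takeda [1] proposed the scheme

$$Mz^k+q\in\gamma Ax^k+\gamma PB(Rx^k)+Lx^k,\qquad z^{k+1}=z^k-\lambda_k(M^*x^k-b),\tag{1.2}$$

in which the linear operator $L$ and the vector $q$ select a particular splitting method. Their main theorem [1, Theorem 3.5] assumes that $A$ is $(U,V)$-semimonotone, $B$ is cocoercive, and $P^*=R$ on $\Omega$. The symmetric part of $L$ must have kernel $\Omega$ and be strongly monotone on $\Omega^\perp$. The modulus $U$ must be zero or strongly monotone on $\Omega$. Finally, one of the following must hold.

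- **Case I:** $V=0$.
- **Case II:** $B=0$, and $V$ is monotone on $\Omega^\perp$ and satisfies two range conditions.

Suppose that the implicit step is well defined and that $\gamma$ lies in a spectrally defined set $\Gamma$. The theorem then gives weak convergence of $\{z^k\}$ for relaxations up to an explicit bound $2\beta_\gamma$. The shadow sequence $\{x^k\}$ converges strongly if $U$ is strongly monotone on $\Omega$. If $U=0$ and $A$ is maximal, it converges weakly provided that it is bounded.

Our aim is to find out which of these restrictions are needed.

### 1.1. Settings motivating the extension

**Nonmonotone resolvent splitting.** Douglas–Rachford methods for two operators have been analyzed under generalized monotonicity [9], comonotonicity [7] and semimonotonicity [14]. Multioperator versions appear in [3, 4]. Evens, Latafat and Patrinos [13] treat a subspace constraint with moduli of the form $(\mu\Pi_{\Omega^\perp},\rho\Pi_\Omega)$, using a matrix-valued relaxation. Their method is the closest precursor of the gain used below. Alcantara [2] studies degenerate proximal point methods as forward methods, and asks whether more general guarantees can be obtained for frameworks such as (1.2).

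**Forward terms.** In [1], a forward term and a nonzero modulus $V$ exclude each other. They have been combined for particular methods, namely forward-backward splitting in [7] and nonlinear forward-backward and primal-dual methods in [20]. General frameworks with monotone Lipschitz forward terms are available when the set-valued operators are monotone [10, 11, 26]. The corresponding extension of (1.2) is left open in [1, Section 6].

**Necessary conditions and design.** Averaged frugal splittings with minimal lifting are characterized in [5] for monotone problems. Quadratic constraints are a standard tool for the analysis [16] and synthesis [18] of optimization methods. We borrow three tools associated with that approach: the S-lemma, the Kalman–Yakubovich–Popov lemma, and the elimination of a matrix variable [15].

### 1.2. Contributions

We study (1.2) with the update $z^{k+1}=z^k-\lambda_kT(M^*x^k-b)$, where the *gain* $T$ is a fixed linear operator. The choice $T=\mathrm{Id}$ gives (1.2) itself.

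1. Theorem 3.6 derives convergence from one quadratic inequality. For $T=\mathrm{Id}$ it contains [1, Theorem 3.5], enlarges its parameter range, and allows $V\ne0$ and $B\ne0$ together.

2. Theorem 3.7 is a finite-dimensional converse. When $V=0$ or $B=0$, it gives the exact relaxation threshold of (1.2) for every stepsize and for operator-valued moduli.

3. Theorem 3.3 characterizes the data for which a suitable gain exists, and constructs one. Without a forward term, the conditions are that $U$ is monotone on $\Omega$, that $V$ is monotone on $\Omega^\perp$, and that
$$\tfrac12(L+L^*)+\gamma U+\gamma^{-1}L^*VL\succeq\varepsilon MM^*\quad\text{for some }\varepsilon>0.$$
In the setting of the converse, no gain works when they fail (Corollary 3.8).

4. Theorem 4.1 gives an explicit scheme for Lipschitz forward operators, for arbitrary affine constraints and operator-valued moduli.

5. The boundedness hypothesis in [1, Theorem 3.5(ii)] is shown to be redundant in finite dimensions and indispensable in infinite dimensions (Example 3.9).

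### 1.3. Organization of the paper

Section 2 fixes notation. Section 3 presents the algorithm and states the main results. Section 4 treats Lipschitz forward operators and compares our results with earlier work. The main theorem and its converse are proved in Section 5, and Section 6 records what remains open. Two lemmas on linear operators are placed in the appendix.

## 2. Preliminaries

### 2.1. Bounded linear operators and quadratic forms

For a bounded linear operator $S$, we write $S_s=\frac12(S+S^*)$, and $S^\dagger$ for the Moore–Penrose inverse when $\operatorname{ran}S$ is closed. The projector onto a closed subspace $\Omega$ is $\Pi_\Omega$. The blocks of $S\in\mathcal B(\mathcal H)$ with respect to $\Omega\oplus\Omega^\perp$ are $S_{11},S_{12},S_{21},S_{22}$. If $H$ is self-adjoint and strongly monotone, then $\langle z,z'\rangle_H=\langle z,Hz'\rangle$, with norm $\|\cdot\|_H$.

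A *quadratic form* is a function $\varphi(v)=\langle v,Sv\rangle$ with $S$ bounded and self-adjoint. We put $\varphi(v,v')=\langle v,Sv'\rangle$. A nonnegative quadratic form is convex and continuous, hence weakly lower semicontinuous.

The *double* of a real space $\mathcal X$ is $\mathcal X\times\mathcal X$, which we identify with $\mathcal X+i\mathcal X$. Linear operators act on it componentwise, and forms extend by $\varphi(v+iv')=\varphi(v)+\varphi(v')$.

**Fact 2.1 (S-lemma).** *Let $f,g$ be quadratic forms on $\mathbb R^n$, with $g(v_0)>0$ for some $v_0$. If there is no $t\ge0$ such that $f+tg\le0$, then $f(v)>0$ and $g(v)>0$ for some $v$.*

*Proof.* The usual statement [22] gives $v$ with $f(v)>0$ and $g(v)\ge0$. Choose the sign of $v_0$ so that $g(v,v_0)\ge0$, and replace $v$ by $v+\epsilon v_0$ with $\epsilon>0$ small. ∎

The next fact is the discrete-time Kalman–Yakubovich–Popov lemma [23, Theorem 2] with zero state matrix.

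**Fact 2.2.** *Let $F:\mathbb R^n\to\mathbb R^m$ be linear and onto, and let $\psi$ be a quadratic form on $\mathbb R^m\times\mathbb R^n$. Suppose that $\psi(\zeta^{-1}Fu,u)\le0$ for all $u\in\mathbb C^n$ and all $\zeta\in\mathbb C$ with $|\zeta|=1$. Then there is a real symmetric $H$ such that*
$$\psi(z,u)+\langle Fu,HFu\rangle-\langle z,Hz\rangle\le0\qquad\text{for all }(z,u).$$

### 2.2. Semimonotone operators

We use the language of positive sets, as in Simons [24].

**Definition 2.3.** Let $\varphi$ be a quadratic form. A set $G$ is *$\varphi$-positive* if $\varphi(g-g')\ge0$ for all $g,g'\in G$. It is *maximally $\varphi$-positive* if, in addition, for every $v\notin G$ there is $g\in G$ with $\varphi(v-g)<0$.

For self-adjoint $U,V$ and a self-adjoint strongly monotone $W$, put

$$\varphi_A(x,y)=\langle x,y\rangle-\langle x,Ux\rangle-\langle y,Vy\rangle,\qquad\varphi_B(u,s)=\langle u,s\rangle-\|s\|^2_{W^{-1}}.$$

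An operator $A$ is (maximally) *$(U,V)$-semimonotone* if $\operatorname{gra}A$ is (maximally) $\varphi_A$-positive. A map $B:\mathcal K\to\mathcal K$ is *$W^{-1}$-cocoercive* if $\operatorname{gra}B$ is $\varphi_B$-positive. Such a map is Lipschitz and maximally monotone, so its graph is maximally $\varphi_B$-positive.

If both graphs are maximal and $t>0$, then $\operatorname{gra}A\times\operatorname{gra}B$ is maximally $(\varphi_A+t\varphi_B)$-positive. Indeed, given a point outside the product, compare each component with itself if it lies in its graph, and with a graph point giving a negative value otherwise.

When $n=\dim\mathcal H<\infty$, we call $(U,V)$ *regular* if $\varphi_A$ has signature $(n,n)$. This holds whenever $UV$ has no eigenvalue in $[1/4,\infty)$. In that case the forms with moduli $(\tau U,\tau V)$, $0\le\tau\le1$, are all nondegenerate, because a kernel vector satisfies $y=2\tau Ux$ and $x=2\tau Vy$. They therefore have the signature of $\langle x,y\rangle$. In particular, $(U,0)$ is regular, and so are the block moduli with $U_iV_i=\theta_i\mathrm{Id}$, $\theta_i<1/4$, used in [1, Section 4].

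## 3. Proposed algorithm

### 3.1. Reformulation and algorithm

The following two assumptions are in force in Sections 3 and 5.

**Assumption A.**

1. $M$ has closed range, so that $\operatorname{ran}M=\Omega^\perp$.
2. $B$ is $\ell$-Lipschitz continuous.
3. $G=\operatorname{gra}A\times\operatorname{gra}B$ is $\varphi$-positive for a quadratic form $\varphi$ on $\mathcal H\times\mathcal H\times\mathcal K\times\mathcal K$.

**Assumption B.** $L\in\mathcal B(\mathcal H)$ and $q\in\mathcal H$ satisfy $L(\Omega)\subseteq\Omega^\perp$ and $Lx-q\in\Omega^\perp$ for some, and hence every, $x\in\Omega_b$.

The model case is $\varphi=\varphi_A+t\varphi_B$ with $t>0$. When there is no forward term we take $\mathcal K=\{0\}$ and omit the variables in $\mathcal K$.

For $\gamma>0$, define as in [1]
$$\Phi_\gamma(w)=(\gamma A+\gamma PBR+L)^{-1}(w+q),\qquad\Psi_\gamma(z)=M^*\Phi_\gamma(Mz)-b.$$
Let $\Lambda$ be the set of $\gamma>0$ such that $\Phi_\gamma(w)$ is a singleton for every $w\in\Omega^\perp$.

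A *solution pair* is a pair $(\bar x,\bar y)\in\operatorname{gra}A$ with $\bar x\in\Omega_b$ and $\bar y+PB(R\bar x)\in\Omega^\perp$. For $\bar x\in\Omega_b$, the last condition is equivalent to the existence of $\bar z$ with

$$M\bar z+q=\gamma\bar y+\gamma PB(R\bar x)+L\bar x.\tag{3.1}$$

Hence $\bar x$ solves (1.1) exactly when $\bar x\in\Phi_\gamma(M\bar z)\cap\Omega_b$ for some $\bar z$; this is [1, Proposition 3.1].

> **Algorithm 1 (Forward scheme with a gain).** Fix $\gamma>0$, $T\in\mathcal B(\mathcal H')$, $\lambda_k\ge0$ and $z^0\in\mathcal H'$. For $k=0,1,\dots$:
>
> 1. Find $x^k\in\Phi_\gamma(M(z^k+e^k))$, where $e^k\in\mathcal H'$ is an error term.
> 2. Put $r^k=M^*x^k-b$ and $z^{k+1}=z^k-\lambda_kTr^k$.

A run is *exact* if $e^k=0$ for all $k$. We write
$$\tilde z^k=z^k+e^k,\qquad s^k=B(Rx^k),\qquad y^k=\gamma^{-1}(M\tilde z^k+q-Lx^k)-Ps^k\in Ax^k.$$
Differences of the resulting points of $G$ are described by the linear map
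$$J(x,s,z)=\big(x,\ \gamma^{-1}(Mz-Lx)-Ps,\ Rx,\ s\big).$$
We put $\widehat\varphi=\gamma\,\varphi\circ J$.

**Definition 3.1.** Let $\beta>0$. The gain $T$ is *$\beta$-admissible* if there are a self-adjoint strongly monotone $H\in\mathcal B(\mathcal H')$ and an equivalent norm $|\cdot|$ on $\mathcal H'$ such that $\|Tr\|_H\le|r|$ for all $r$, and

$$\widehat\varphi(x,s,z)\le\langle z,TM^*x\rangle_H-\beta\,|M^*x|^2\qquad\text{for all }(x,s,z).\tag{3.2}$$

It is *admissible* if it is $\beta$-admissible for some $\beta>0$.

For invertible $T$ one can always take $|r|=\|Tr\|_H$. Admissibility depends on $A$ and $B$ only through $\varphi$.

### 3.2. Some admissible gains

We begin with the scheme (1.2).

**Proposition 3.2 (Identity gain).** *Let $\varphi=\varphi_A+t\varphi_B$ with $t>0$. Let $Q\preceq V$ be self-adjoint with $Q(\Omega^\perp)=\{0\}$, and suppose that $Y=tW^{-1}+P^*QP$ is strongly monotone. Put $K=P^*-tR+\frac2\gamma P^*QL$. If $\beta>0$ and*

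$$L_s+\gamma U+\frac1\gamma L^*QL-\frac\gamma4K^*Y^{-1}K\succeq\beta MM^*,\tag{3.3}$$

*then $T=\mathrm{Id}$ is $\beta$-admissible, with $H=\mathrm{Id}$.*

*Proof.* Let $y$ be the second component of $J(x,s,z)$. Then
$$\langle z,M^*x\rangle-\widehat\varphi(x,s,z)=\langle x,(L_s+\gamma U)x\rangle+\gamma\langle(P^*-tR)x,s\rangle+\gamma\langle y,Vy\rangle+\gamma t\|s\|_{W^{-1}}^2.$$
Since $QM=0$, we have $\gamma\langle y,Vy\rangle\ge\gamma^{-1}\langle Lx+\gamma Ps,Q(Lx+\gamma Ps)\rangle$. After this substitution, the terms containing $s$ add up to $\gamma\langle Kx,s\rangle+\gamma\|s\|_Y^2$, which is at least $-\frac\gamma4\|Kx\|^2_{Y^{-1}}$. Now apply (3.3). ∎

Next we let the gain vary. By Assumption B, $J$ maps $\Omega\times\mathcal K\times\mathcal H'$ onto the subspace
$$\mathcal L=\{(x,y,Rx,s):x\in\Omega,\ y+Ps\in\Omega^\perp\}.$$

**Assumption C.**

1. *(Balance.)* $\varphi\le0$ on $\mathcal L$.
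2. *(Step.)* There is $\varepsilon>0$ such that $\widehat\varphi(x,s,0)\le-\varepsilon\|M^*x\|^2$ for all $(x,s)$.

The balance condition concerns only the problem. The step condition concerns only the implicit step.

**Theorem 3.3 (Existence of a gain).** *An admissible gain exists if and only if Assumption C holds. If $\mathcal K=\{0\}$ and $\varphi=\varphi_A$, then Assumption C reads*

$$U_{11}\succeq0,\qquad V_{22}\succeq0,\qquad\Sigma:=L_s+\gamma U+\gamma^{-1}L^*VL\succeq\varepsilon MM^*\ \text{ for some }\varepsilon>0.\tag{3.4}$$

*If (3.4) holds and $\Sigma_{11}$ has closed range, one admissible gain is*

$$T=M^*\Big(\mathrm{Id}+\frac2\gamma VL\Big)\big(\mathrm{Id}-\Sigma_{11}^\dagger\Sigma_{12}\big)(M^*)^\dagger.\tag{3.5}$$

*Proof.* Taking $x\in\Omega$ in (3.2) gives the balance condition, and taking $z=0$ gives the step condition.

Conversely, suppose that Assumption C holds. Regard $\psi=-\widehat\varphi-\varepsilon\|M^*x\|^2$ as a form in
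$$v_0=(\Pi_\Omega x,s),\qquad v_1=\Pi_{\Omega^\perp}x,\qquad v_2=z.$$
It is nonnegative when $v_1=0$ and when $v_2=0$. Lemma A.1 gives a bounded $F:\Omega^\perp\to\mathcal H'$ with $\psi+\langle z,F\Pi_{\Omega^\perp}x\rangle\ge0$. Put $T=F(M^*)^\dagger$, so that $TM^*=F\Pi_{\Omega^\perp}$. With $c=\max\{1,\|T\|\}$, inequality (3.2) holds for $H=\mathrm{Id}$, $|r|=c\|r\|$ and $\beta=\varepsilon/c^2$.

When $\mathcal K=\{0\}$ and $\varphi=\varphi_A$, we have $\mathcal L=\Omega\times\Omega^\perp$ and
$$-\widehat\varphi(x,z)=\langle x,\Sigma x\rangle-\big\langle z,M^*(\mathrm{Id}+\tfrac2\gamma VL)x\big\rangle+\gamma^{-1}\langle Mz,VMz\rangle.$$
This gives (3.4), and the formula in Lemma A.1 gives (3.5). ∎

**Example 3.4 (Two backward operators).** Take $b=0$, $q=0$, $W=w\,\mathrm{Id}$ and
$$L=\begin{bmatrix}1&0\\-2&1\end{bmatrix},\qquad M=\begin{bmatrix}1\\-1\end{bmatrix},\qquad P=\begin{bmatrix}0\\1\end{bmatrix},\qquad R=\begin{bmatrix}1&0\end{bmatrix}.$$
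For $A=\operatorname{diag}(A_1,A_2)$, the scheme (1.2) is the Davis–Yin method. Write $r=x_1-x_2$.

(a) Let $U=\operatorname{diag}(\mu,0)$ with $\mu>0$, and $V=Q=0$. Then (3.3) becomes
$$\frac{\gamma w}{4t}\|r+(t-1)x_1\|^2\le(1-\beta)\|r\|^2+\gamma\mu\|x_1\|^2.$$
By the Cauchy–Schwarz inequality, this holds for some $\beta>0$ exactly when $\gamma w<4t-w(t-1)^2/\mu$. The choice $t=1+2\mu/w$ admits every $\gamma<4(w+\mu)/w^2$. For these moduli, [1] has $\Gamma=(0,4/w)$.

(b) Let $U=0$ and $V=\operatorname{diag}(\nu_1,\nu_2)$, where $\nu_1+\nu_2>0$ and $\nu:=\nu_1\nu_2/(\nu_1+\nu_2)>-1/w$. One of the $\nu_i$ may be negative. Take $t=1$ and $\langle y,Qy\rangle=\nu\|y_1+y_2\|^2$. Then (3.3) holds with equality for
$$\beta=\frac{4(\gamma+\nu)-w\gamma^2}{4\gamma(1+\nu w)},$$
which is positive for $\gamma$ near $2/w$. Neither case of [1] covers these moduli.

(c) Drop the forward term, and let $U=\operatorname{diag}(-1,2)$ and $V=\operatorname{diag}(1,0)$. Here $\Gamma=(0,1/2)$. At $\gamma=1$, however,
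$$\widehat\varphi(x,z)=3\langle z,r\rangle-\|r\|^2-\|x_2\|^2-\|z-x_2\|^2.$$
Thus the identity is $\frac13$-admissible, with $H=3\,\mathrm{Id}$.

**Example 3.5 (A gain can be necessary).** View $\mathcal H=\mathcal H'=\mathbb C$ as real spaces. Let $\mathcal K=\{0\}$, $M=\mathrm{Id}$, $b=q=0$, $\gamma=1$, $U=-\mathrm{Id}$, $V=\mathrm{Id}$ and $L=\frac12+i$. Then (3.4) holds with $\Sigma=\frac34\mathrm{Id}$, and (3.5) gives $T=2+2i$. The operator $A=-\frac35\mathrm{Id}$ is $(U,V)$-semimonotone. For this operator, (1.2) multiplies $z^k$ by $1-\lambda_k/(i-\frac1{10})$, a number of modulus at least one. No choice of relaxations makes (1.2) converge to the solution from $z^0\ne0$.

### 3.3. Main convergence theorem

The proofs of the next three results are given in Section 5.

**Theorem 3.6 (Main convergence theorem).** *Let $T$ be $\beta$-admissible. Consider a run of Algorithm 1 with $\|e^k\|_H\le\kappa|r^k|$ for all $k$, where $0\le\kappa<\beta$. Suppose that*
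$$\delta_k:=\lambda_k\big(2(\beta-\kappa)-\lambda_k\big)\ge0\qquad\text{for all }k,$$
*and that either $\inf_k\delta_k>0$, or $\kappa=0$ and $\sum_k\delta_k=\infty$. Then the following hold.*

1. *(Main sequence.) $r^k\to0$, and $\{z^k\}$ converges weakly to some $z^*$. If $\gamma\in\Lambda$, then $\Psi_\gamma(z^*)=0$.*
2. *(Weak convergence of the shadow sequence.) Suppose that $G$ is maximally $\varphi$-positive and $\gamma\in\Lambda$. If $\{x^k\}$ is bounded, it converges weakly to the solution $\Phi_\gamma(Mz^*)$ of (1.1). Boundedness is automatic when $\mathcal H$ and $\mathcal K$ are finite-dimensional.*
3. *(Strong convergence.) Let $(\bar x,\bar y)$ be a solution pair. If $\varphi(x,y,u,s)\le-c\|x\|^2$ on $\mathcal L$ for some $c>0$, then $x^k\to\bar x$. If $\varphi(x,y,u,s)\le-c\|y\|^2$ on $\mathcal L$ for some $c>0$, then $y^k\to\bar y$.*
4. *(Linear convergence.) If both inequalities in part 3 hold and $\inf_k\delta_k>0$, then $\{x^k\}$, $\{y^k\}$ and $\{z^k\}$ converge R-linearly.*

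For the converse, fix the linear data, the moduli $U,V,W$ and the stepsize $\gamma$. A *test problem* is a solvable instance of (1.1) on the doubled spaces in which $A$ is maximally $(U,V)$-semimonotone, $B$ is $W^{-1}$-cocoercive, and $\gamma\in\Lambda$. Admissibility is preserved by doubling, as are the hypotheses and constants of [1, Theorem 3.5].

**Theorem 3.7 (Exact parameter range).** *Let all spaces be finite-dimensional, with $\mathcal H'\ne\{0\}$. Let $M$ be injective, $(U,V)$ regular, and $\beta>0$. Suppose that one of the following holds:*

- *Case I: $V=0$, $T=\mathrm{Id}$, $P\ne0$ and $R\ne0$.*
- *Case II: $\mathcal K=\{0\}$ and $T$ is invertible.*

*Then the following are equivalent.*

*(a) $T$ is $\beta$-admissible for $\varphi=\varphi_A+t\varphi_B$ with some $t>0$.*

*(b) In Case I, there is $t>0$ such that*
$$L_s+\gamma U-\frac{\gamma}{4t}(P-tR^*)W(P^*-tR)\succeq\beta MM^*.\tag{3.6}$$
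*In Case II, the operator $L_\theta=L-\theta MTM^*$ satisfies*
$$\tfrac12(L_\theta+L_\theta^*)+\gamma U+\gamma^{-1}L_\theta^*VL_\theta\succeq0\quad\text{for all }\theta\in\mathbb C\text{ with }\operatorname{Re}\theta\le\beta.\tag{3.7}$$

*(c) For every constant relaxation $\lambda\in(0,2\beta)$, every exact run on a test problem satisfies $r^k\to0$.*

*If these conditions fail, there are $\lambda_0\in[0,2\beta)$, a test problem with affine $A$ and $B$, and a starting point from which the exact run has $\|r^k\|\to\infty$ for every constant $\lambda>\lambda_0$.*

Let $\beta^*$ be the supremum of the values satisfying (b), with $\beta^*=0$ if there are none. Constant relaxations in $(0,2\beta^*)$ work on every test problem, and each one above $2\beta^*$ fails on some test problem. For $T=\mathrm{Id}$, injectivity of $M$ is no restriction, because restricting $M$ to $(\ker M)^\perp$ does not change $\{x^k\}$.

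**Corollary 3.8.** *Let the spaces, $M$ and $(U,V)$ be as in Theorem 3.7, with $\mathcal K=\{0\}$. There exist a gain and a constant relaxation $\lambda>0$ for which $r^k\to0$ on every exact run of every test problem if and only if (3.4) holds.*

**Example 3.9 (Boundedness cannot be dropped).** Let $\mathcal H=\ell_2\times\mathbb R$, $\mathcal H'=\mathbb R$, $\mathcal K=\{0\}$, $Mz=(0,z)$, $L=MM^*$, $b=0$, $q=0$ and $\gamma=1$. Choose continuous functions $c_j:\mathbb R\to\mathbb R$, $j\ge1$, with pairwise disjoint compact supports and $c_j(2^{-j})=j$. Put $c(\tau)=(c_j(\tau))_j\in\ell_2$ and
$$f(y,\sigma)=\sup_{\tau\in\mathbb R}\Big\{\langle c(\tau),y\rangle+\tau\sigma-\tfrac12\tau^2\Big\}.$$
This function is proper, convex and lower semicontinuous. It satisfies $f(0,\sigma)=\sigma^2/2$ and $(c(\sigma),\sigma)\in\partial f(0,\sigma)$.

There is no other subgradient at $(0,\sigma)$. Indeed, for the $j$th unit vector $u_j$,
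$$f(\epsilon u_j,\sigma)=\tfrac12\sigma^2+\max_\tau\big\{\epsilon c_j(\tau)-\tfrac12(\tau-\sigma)^2\big\}.$$
Since $c_j$ is bounded, the maximizers tend to $\sigma$ as $\epsilon\to0$. The derivative at $\epsilon=0$ therefore exists and equals $c_j(\sigma)$. Together with $f(0,\sigma)=\sigma^2/2$, this determines every coordinate of a subgradient.

For the maximally monotone operator $A=(\partial f)^{-1}$, we obtain $\Phi_1(Mz)=\{(c(z/2),z/2)\}$. All hypotheses of [1, Theorem 3.5(ii)] other than boundedness hold, with $U=V=0$, $\beta_\gamma=1$ and $\lambda_k=1$. From $z^0=1$ we get $z^k=2^{-k}$, while $\|x^k\|\ge k+1$.

## 4. Lipschitz forward operators

We now show that the step condition can be arranged by lifting. The resulting scheme uses one preconditioned resolvent of $A$ and a fixed number of evaluations of $B$ per iteration.

### 4.1. Product space reformulation and algorithm

Fix $D\in\mathcal B(\mathcal H)$ and $\eta\ge0$. We work in $\mathcal K\times\mathcal K\times\mathcal H\times\mathcal H$, with elements $\mathbf x=(x_1,x_2,x_3,x_4)$. Put $Ex=(Rx,Rx,x,x)$, take $\gamma=1$ and $\mathbf q=0$, and define

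$$\begin{aligned}
&\mathbf A=\operatorname{diag}(0,0,A,0),\qquad\mathbf R\mathbf x=x_2,\qquad\mathbf Ps=(0,\ \eta s,\ 0,\ Ps-\eta R^*s),\\
&\mathbf M^*\mathbf x=(x_1-x_2,\ x_2-Rx_3,\ x_3-x_4,\ M^*x_3),\qquad\mathbf b=(0,0,0,b),\\
&\mathbf L\mathbf x=\big(x_1,\ x_2,\ Dx_3,\ x_4-x_3-Dx_3-R^*(x_1+x_2)\big).
\end{aligned}$$

The range of $\mathbf M^*$ is $\mathcal K\times\mathcal K\times\mathcal H\times\operatorname{ran}M^*$, which is closed. The lifted constraint set is $E(\Omega_b)$, and $\mathbf y\perp E(\Omega)$ exactly when $E^*\mathbf y\in\Omega^\perp$. Moreover,
$$\mathbf RE=R,\qquad E^*\mathbf P=P,\qquad E^*\mathbf LE=0.$$
Hence the lifted data satisfy Assumption B, and the lifted solutions are the points $Ex$ with $x$ solving (1.1).

> **Algorithm 2 (Explicit scheme).** Fix a gain $\mathbf T$, a relaxation $\lambda>0$ and an integer $m\ge1$. Given $\mathbf z=(z_1,z_2,z_3,z_4)$, one iteration computes
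>
> 1. $\mathbf w=\mathbf M\mathbf z=(z_1,\ z_2-z_1,\ z_3-R^*z_2+Mz_4,\ -z_3)$;
> 2. $x_1=u_0=w_1$, then $u_{j+1}=w_2-\eta Bu_j$ for $0\le j<m$, and $x_2=u_m$;
> 3. $x_3=(A+D)^{-1}w_3$;
> 4. $x_4=w_4+R^*(w_1+w_2)+x_3+Dx_3-PBx_2$;
> 5. $\mathbf z^+=\mathbf z-\lambda\mathbf T(\mathbf M^*\mathbf x-\mathbf b)$.

### 4.2. Convergence theorem

**Theorem 4.1.** *Suppose that Assumption A and the balance condition hold. Suppose also that $\eta\ell<1$, that $A+D$ is onto, and that for some $c>0$*

$$\varphi(x,-Dx,-\eta s,s)\le-c\big(\|x\|^2+\|s\|^2\big)\qquad\text{for all }(x,s).\tag{4.1}$$

*Then there are $\mathbf T$, $\lambda$ and $m$, depending only on $\varphi,\ell,D,\eta,M,P,R$, for which Algorithm 2 is well defined and $\{x_3^k\}$ converges weakly to a solution of (1.1) from every starting point.*

*Proof.* We verify the hypotheses of Theorem 3.6(2) for the lifted data. The letter $C$ denotes constants that depend only on the listed parameters.

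*An admissible gain.* For $\tau>0$, define
$$\boldsymbol\varphi(\mathbf x,\mathbf y,u,s)=\varphi(x_3,E^*\mathbf y,u,s)-\tau\big(\|y_1\|^2+\|y_2\|^2+\|y_4\|^2\big).$$
On $\mathbf G=\operatorname{gra}\mathbf A\times\operatorname{gra}B$ we have $y_1=y_2=y_4=0$ and $E^*\mathbf y=y_3$, so $\mathbf G$ is $\boldsymbol\varphi$-positive. On the lifted version of $\mathcal L$ we have $(x_3,E^*\mathbf y,u,s)\in\mathcal L$, so the balance condition holds for $\boldsymbol\varphi$.

The step condition concerns the subspace
$$\mathcal N=\{(\mathbf x,\ -\mathbf L\mathbf x-\mathbf Ps,\ x_2,\ s)\}.$$
On $\mathcal N$, the variables $a=(x_3,s)$ and $a'=(y_1,y_2,y_4)$ are related to $(\mathbf x,s)$ by a bounded linear isomorphism. In these variables, (4.1) gives
$$\begin{aligned}
\boldsymbol\varphi&=\varphi\big(x_3,\ -Dx_3+R^*(y_1+y_2)+y_4,\ -\eta s-y_2,\ s\big)-\tau\|a'\|^2\\
&\le-c\|a\|^2+C\|a\|\|a'\|+(C-\tau)\|a'\|^2.
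\end{aligned}$$
Fix $\tau$ so large that this is at most $-\frac c2(\|a\|^2+\|a'\|^2)$. The step condition then holds, and Theorem 3.3 supplies a $\beta$-admissible gain $\mathbf T$ for some $\beta>0$.

*The implicit step.* If $w\in(A+D)x$ and $w'\in(A+D)x'$, then the differences satisfy
$$0\le\varphi(\Delta x,\Delta w-D\Delta x,0,0)\le-c\|\Delta x\|^2+C\|\Delta x\|\|\Delta w\|+C\|\Delta w\|^2.$$
Thus $(A+D)^{-1}$ is single-valued, everywhere defined and Lipschitz. The same is true of $(\mathrm{Id}+\eta B(\cdot+h))^{-1}$ for each $h\in\mathcal K$, by the contraction principle. Solving the four rows in order shows that

$$\mathbf w\in\mathbf A\mathbf x'+\mathbf PB(x_2'+h)+\mathbf L\mathbf x'\tag{4.2}$$

has a unique solution $\mathbf x'$ for all $\mathbf w$ and $h$, and that it is Lipschitz in $\mathbf w$. Taking $h=0$, we see that $1\in\Lambda$ and that the lifted map $\boldsymbol\Phi_1$ is Lipschitz.

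*Maximality.* Given $\mathbf v=(\mathbf x,\mathbf y,u,s)\notin\mathbf G$, solve (4.2) with $\mathbf w=\mathbf y+\mathbf Ps+\mathbf L\mathbf x$ and $h=u-x_2$. The corresponding point $\mathbf g\in\mathbf G$ satisfies $\mathbf v-\mathbf g\in\mathcal N\setminus\{0\}$. Hence $\boldsymbol\varphi(\mathbf v-\mathbf g)<0$.

*The error.* In an iteration of Algorithm 2, put $p=x_2+\eta Bx_2-w_2$ and $\mathbf e=(0,p,R^*p,0)$. Then $\mathbf M\mathbf e=(0,p,0,-R^*p)$, and substitution shows that $\mathbf x=\boldsymbol\Phi_1(\mathbf M(\mathbf z+\mathbf e))$.

Let $\rho=\eta\ell<1$ and $u_\infty=(\mathrm{Id}+\eta B)^{-1}w_2$. Since $\|u_m-u_\infty\|\le\rho^m\|u_0-u_\infty\|$, we have
$$\|p\|\le2\rho^m\|u_0-u_\infty\|\le\frac{2\rho^m}{1-\rho^m}\|x_1-x_2\|.$$
The vector $x_1-x_2$ is the first component of the residual. A sufficiently large fixed $m$ therefore gives the error bound of Theorem 3.6 with $\kappa=\beta/2$.

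Take $\lambda=\beta/2$. By Theorem 3.6(1), $\{\mathbf z^k+\mathbf e^k\}$ is bounded, and hence so is $\{\mathbf x^k\}$. The conclusion follows from Theorem 3.6(2). ∎

**Corollary 4.2.** *Let $M$ have closed range and let $P^*=R$ on $\Omega$. Let $A$ be $(U,V)$-semimonotone, and let $B$ be $\ell$-Lipschitz and $(0,\nu\mathrm{Id})$-semimonotone, where $\ell>0$ and $\nu>-1/\ell$. Suppose that $U_{11}\succeq0$ and*
$$\langle y,Vy\rangle+\nu\|s\|^2\ge0\qquad\text{whenever }y+Ps\in\Omega^\perp.$$
*If $A+D$ is onto and $D_s+U+D^*VD$ is strongly monotone, then the conclusion of Theorem 4.1 holds for every $\eta\ge0$ with $-\nu<\eta<1/\ell$.*

*Proof.* Take $\varphi=\varphi_A+\langle u,s\rangle-\nu\|s\|^2$. On $\mathcal L$ we have $\langle x,y\rangle+\langle Rx,s\rangle=\langle x,y+Ps\rangle=0$, which gives the balance condition. The left side of (4.1) equals $-\langle x,(D_s+U+D^*VD)x\rangle-(\eta+\nu)\|s\|^2$. ∎

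The case $\nu=0$ is that of a monotone Lipschitz forward operator, raised in [1, Section 6]. It includes Case I of [1], with $A$ maximal and without cocoercivity: by Minty's theorem, one can take $D=d\,\mathrm{Id}$ with $d>\|U\|$. If $A$ and $D$ are block diagonal, step 3 splits into independent resolvents.

### 4.3. Comparisons with existing works

**The framework of [1].** Take $t=1$ in Proposition 3.2. In Case I let $Q=0$. In Case II let $\mathcal K=\{0\}$ and $Q=V_{11}-V_{12}V_{22}^\dagger V_{21}$, which satisfies $Q\preceq V$ by [1, Lemma A.1]. The left side of (3.3) is then the operator $\Xi_\gamma$ of [1, Lemma 5.1]. The proofs of [1, Lemma 5.2 and Proposition 5.3] show that $\Xi_\gamma\succeq\beta_\gamma MM^*$ for $\gamma\in\Gamma$. In both cases $\varphi\le-\langle x,Ux\rangle$ on $\mathcal L$.

Parts 1–3 of Theorem 3.6, with $T=\mathrm{Id}$ and $\kappa=0$, therefore give all three assertions of [1, Theorem 3.5]. Example 3.4 shows that the extension is strict in both cases, even without a gain.

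| | [1, Theorem 3.5] | Present paper |
|---|---|---|
| $V\ne0$ and $B\ne0$ together | excluded | allowed |
| Condition on $U$ when $B=0$ | $U=0$ or $U_{11}$ strongly monotone | $U_{11}\succeq0$ |
| Condition on $V$ when $B=0$ | $V_{22}\succeq0$ and range conditions | $V_{22}\succeq0$ |
| Parameter range in Cases I and II | sufficient | exact (Theorem 3.7) |
| Forward operator | cocoercive | also Lipschitz (Algorithm 2) |
| Bounded shadow sequence | assumed | proved in finite dimensions |

**Other nonmonotone methods.** The analyses in [2, 14, 20] concern proximal point or forward-backward iterations, and they include linear rates under additional assumptions. Several of their results need the semimonotonicity inequality only at solutions, so they are not contained in ours. We are not aware of a counterpart of Theorem 3.3 or Theorem 3.7 for the scheme (1.2). Recovering the full sequence from a degenerate iteration, the issue behind Example 3.9, is also studied in [2, 17].

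**Methods without cocoercivity.** For monotone problems, the methods of [10, 11, 26] use at most two evaluations of each Lipschitz operator per iteration. Algorithm 2 may use more, but it allows indefinite operator-valued moduli. Its relative error criterion follows Solodov and Svaiter [25], and its inner fixed-point loop follows Nemirovski [19]. For problems in which the whole operator is comonotone, the range $\nu>-1/\ell$ was reached by inexact resolvent methods in [6, 21].

## 5. Proof of the main convergence theorem

Sections 5.1–5.4 prove Theorem 3.6, and Section 5.5 proves its converse.

### 5.1. Fundamental inequality

By (3.2), the quadratic form
$$d(x,s,z)=\langle z,TM^*x\rangle_H-\widehat\varphi(x,s,z)$$
satisfies $d(x,s,z)\ge\beta|M^*x|^2\ge0$.

**Lemma 5.1.** *Let $x\in\Phi_\gamma(Mz)$ and $x'\in\Phi_\gamma(Mz')$. Put $r=M^*x-b$, $r'=M^*x'-b$ and $v=(x-x',B(Rx)-B(Rx'),z-z')$. Then*

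$$\widehat\varphi(v)\ge0,\qquad\widehat\varphi(v)+d(v)=\langle z-z',T(r-r')\rangle_H.\tag{5.1}$$

*In particular,*

$$\langle z-z',T(r-r')\rangle_H\ge\beta|r-r'|^2.\tag{5.2}$$

*Proof.* The vector $Jv$ is the difference of two points of $G$, so $\widehat\varphi(v)\ge0$. The rest follows from the definition of $d$. ∎

### 5.2. Weak convergence of the main sequence

Define
$$\mathcal S=\{z:\langle\tilde z^k-z,Tr^k\rangle_H\ge\beta|r^k|^2\text{ for all }k\}.$$
By (5.2), $\mathcal S$ contains every $\bar z$ associated with a solution pair through (3.1), so it is nonempty. For $z\in\mathcal S$, the error bound gives

$$\langle z^k-z,Tr^k\rangle_H\ge(\beta-\kappa)|r^k|^2.\tag{5.3}$$

Expanding the square and using $\|Tr^k\|_H\le|r^k|$, we obtain

$$\|z^{k+1}-z\|_H^2\le\|z^k-z\|_H^2-\delta_k|r^k|^2.\tag{5.4}$$

Thus $\{z^k\}$ is bounded and $\sum_k\delta_k|r^k|^2<\infty$. If $\inf_k\delta_k>0$, then $r^k\to0$.

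Suppose instead that $\kappa=0$ and $\sum_k\delta_k=\infty$, and put $f^k=Tr^k$. If $\lambda_k=0$, then (5.2) gives $r^{k+1}=r^k$. If $\lambda_k>0$, it gives $-\lambda_k\langle f^k,f^{k+1}-f^k\rangle_H\ge\beta\|f^{k+1}-f^k\|_H^2$, so
$$\|f^{k+1}\|_H^2-\|f^k\|_H^2\le(1-2\beta/\lambda_k)\|f^{k+1}-f^k\|_H^2\le0.$$
Hence $\|f^k\|_H$ is nonincreasing. Since $\liminf_k|r^k|=0$, it tends to zero. Then $r^k\to0$ by (5.3).

In both cases $e^k\to0$. Let $z^{k_j}\rightharpoonup z$. Apply (5.2) to $\tilde z^k$ and $\tilde z^{k_j}$ with $k$ fixed, and let $j\to\infty$. This shows that $z\in\mathcal S$. A sequence that is Fejér monotone with respect to a set containing all its weak cluster points converges weakly [8, Theorem 5.5]. Therefore $z^k\rightharpoonup z^*$ for some $z^*$.

If $\gamma\in\Lambda$ and $r^*=\Psi_\gamma(z^*)$, then
$$\beta|r^k-r^*|^2\le\langle\tilde z^k-z^*,T(r^k-r^*)\rangle_H\to0,$$
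so $r^*=0$. This proves part 1. ∎

For a solution pair $(\bar x,\bar y)$ and $\bar z$ as in (3.1), put
$$\bar s=B(R\bar x),\qquad\bar g=(\bar x,\bar y,R\bar x,\bar s),\qquad v^k=(x^k-\bar x,\ s^k-\bar s,\ \tilde z^k-\bar z).$$
Then $\bar g+Jv^k\in G$. Part 1 and (5.1) give

$$\widehat\varphi(v^k)\to0,\qquad0\le d(v^k)\le\|\tilde z^k-\bar z\|_H\,|r^k|\to0.\tag{5.5}$$

### 5.3. Weak convergence of the shadow sequence

Assume that $G$ is maximal and $\gamma\in\Lambda$. Take $\bar z=z^*$ and $\bar x=\Phi_\gamma(Mz^*)$, with $\bar y$ given by (3.1).

**Lemma 5.2.** *If $\tau_j\in(0,1]$ and $\tau_jv^{k_j}\rightharpoonup v$ along a subsequence, then $v=0$.*

*Proof.* Since $\tilde z^k\rightharpoonup z^*$ and $r^k\to0$, we have $v=(x,s,0)$ with $x\in\Omega$. Weak lower semicontinuity and (5.5) give $d(v)=0$, and hence $\varphi(Jv)=0$.

Let $g\in G$. Using $\tau_j\le1$ and $\varphi(\bar g-g)\ge0$, we get
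$$0\le\tau_j\varphi(\bar g+Jv^{k_j}-g)\le\tau_j\varphi(Jv^{k_j})+2\varphi(\tau_jJv^{k_j},\bar g-g)+\varphi(\bar g-g).$$
By (5.5), the right side tends to
$$2\varphi(Jv,\bar g-g)+\varphi(\bar g-g)=\varphi(\bar g+Jv-g).$$
Maximality gives $\bar g+Jv\in G$. Thus $\bar s+s=B(R(\bar x+x))$ and $\bar x+x\in\Phi_\gamma(Mz^*)$. Since $\gamma\in\Lambda$, we have $x=0$, and then $s=0$. ∎

If $\{x^k\}$ is bounded, so is $\{v^k\}$, because $B$ is Lipschitz. Lemma 5.2 with $\tau_j=1$ shows that $v^k\rightharpoonup0$.

Now let $\mathcal H$ and $\mathcal K$ be finite-dimensional, and suppose that $\{x^k\}$ is unbounded. Choose a subsequence along which $\tau_j=\|(x^{k_j}-\bar x,s^{k_j}-\bar s)\|^{-1}$ is at most one and tends to zero. A further subsequence of $\tau_jv^{k_j}$ converges to a nonzero vector, contrary to Lemma 5.2. This proves part 2. ∎

### 5.4. Strong and linear convergence

Below, $C$ denotes constants independent of $k$ and $\bar z$. Let $\pi$ be the projection of $(x,y,u,s)$ onto its first or second component, and suppose that $\varphi\le-c\|\pi(\cdot)\|^2$ on $\mathcal L$. We claim that

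$$\|\pi Jv\|^2\le C\,d(v)\qquad\text{for all }v=(x,s,z).\tag{5.6}$$

Write $v=v'+v''$ with $v''=(\Pi_{\Omega^\perp}x,0,0)$. Since $M$ has closed range, $\|v''\|^2\le C|M^*x|^2\le C\,d(v)$. Since $Jv'\in\mathcal L$,
$$\gamma c\|\pi Jv'\|^2\le-\widehat\varphi(v')=d(v')\le2d(v)+2d(v'')\le C\,d(v).$$
These two bounds prove (5.6). Part 3 follows from (5.5) and (5.6).

For part 4, let $Z=\bar z+\ker M\subseteq\mathcal S$, and measure distances in $\|\cdot\|_H$. Every point of $Z$ satisfies (3.1). Hence (5.5) and (5.6) give
$$\|x^k-\bar x\|^2+\|y^k-\bar y\|^2\le C\operatorname{dist}(\tilde z^k,Z)\,|r^k|.$$
On the other hand,
$$M(\tilde z^k-\bar z)=\gamma(y^k-\bar y)+\gamma P(s^k-\bar s)+L(x^k-\bar x).$$
As $B$ is Lipschitz and $M$ has closed range, $\operatorname{dist}(\tilde z^k,Z)\le C(\|x^k-\bar x\|+\|y^k-\bar y\|)$. Combining these estimates with the error bound yields
$$\|x^k-\bar x\|+\|y^k-\bar y\|+\operatorname{dist}(z^k,Z)\le C|r^k|.$$
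By (5.4), $\operatorname{dist}(z^k,Z)$ decreases geometrically. By (5.3), $(\beta-\kappa)|r^k|\le\operatorname{dist}(z^k,Z)$. Since also $\|z^{k+1}-z^k\|_H\le2\beta|r^k|$, all three sequences converge R-linearly. ∎

### 5.5. Exactness of the parameter range

We may construct counterexamples with $b=0$ and $q=0$. For general $b$ and $q$, choose $\bar x\in\Omega_b$ and $\bar z$ with $M\bar z+q=L\bar x$. Replacing linear operators $A,B$ by $A(\cdot-\bar x)$ and $B(\cdot-R\bar x)$ gives the same iteration in the variables $x-\bar x$ and $z-\bar z$.

*Proof of Theorem 3.7.* The implication (a)⇒(c) is Theorem 3.6(1).

**Step 1: (b) implies (a).** In Case I, apply Proposition 3.2 with $Q=0$. In Case II, condition (3.7) says that

$$\widehat\varphi(x,\theta TM^*x)\le0\qquad\text{for all complex }x\text{ and }\operatorname{Re}\theta\le\beta.\tag{5.7}$$

Put $\lambda=2\beta$ and $F=\lambda TM^*$, which is onto. Substitute $x=F^\dagger z-u$, so that $z-Fx=Fu$, and define
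$$\psi(z,u)=2\lambda\,\widehat\varphi(F^\dagger z-u,z).$$
Let $|\zeta|=1$, $\zeta\ne1$ and $z=\zeta^{-1}Fu$. Then $z-Fx=\zeta z$, so $z=\theta TM^*x$ with $\theta=\lambda/(1-\zeta)$. Since $\operatorname{Re}\theta=\beta$, (5.7) gives $\psi(\zeta^{-1}Fu,u)\le0$. By continuity this also holds at $\zeta=1$. Fact 2.2 provides a symmetric $H$ with

$$2\lambda\,\widehat\varphi(x,z)+\langle z-Fx,H(z-Fx)\rangle\le\langle z,Hz\rangle\qquad\text{for all }(x,z).\tag{5.8}$$

Once $H$ is known to be positive definite, expanding (5.8) gives (3.2) with $|r|=\|Tr\|_H$.

By Lemma A.2, there is a real linear $A$ with $\varphi_A(x,Ax)>0$ for all $x\ne0$. After adding a small multiple of the identity, we may assume that $X=\gamma A+L$ and its block $X_{11}$ are invertible. Then $M^*X^{-1}M$ is invertible. Indeed, if $x=X^{-1}Mz$ lies in $\Omega$, then $X_{11}x=0$, so $x=0$ and $z=0$.

Let $z$ be a complex eigenvector of the iteration matrix $S=\mathrm{Id}-FX^{-1}M$, with eigenvalue $\zeta$. By the preceding paragraph, $\zeta\ne1$. For $x=X^{-1}Mz\ne0$ we have $z=\theta TM^*x$ with $\theta=\lambda/(1-\zeta)$, and
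$$\widehat\varphi(x,z)=\gamma\varphi_A(x,Ax)>0.$$
By (5.7), $\operatorname{Re}\theta>\lambda/2$, which means that $|\zeta|=|1-\lambda/\theta|<1$. Thus $S^k\to0$.

Summing (5.8) along $z^k=S^kz^0$ and $x^k=X^{-1}Mz^k$ gives
$$\langle z^0,Hz^0\rangle\ge2\lambda\gamma\sum_{k\ge0}\varphi_A(x^k,Ax^k)>0\qquad\text{for }z^0\ne0.$$
Hence $H$ is positive definite.

**Step 2: a violating vector.** Suppose that (b) fails. We find $\theta\ne0$ with $\operatorname{Re}\theta<\beta$, and $(x,s)$ with $r=M^*x\ne0$, such that $(x,y,Rx,s)=J(x,s,\theta Tr)$ satisfies $\varphi_A(x,y)>0$ and, in Case I, $\varphi_B(Rx,s)>0$.

In Case II, take a violation of (5.7) and perturb $\theta$ and $x$ slightly.

In Case I, consider the real forms
$$f(x,s)=\beta\|M^*x\|^2-\langle x,(L_s+\gamma U)x\rangle-\gamma\langle x,Ps\rangle,\qquad g(x,s)=\gamma\varphi_B(Rx,s).$$
For $t>0$, maximizing over $s$ shows that $f+tg\le0$ is equivalent to (3.6). For $t=0$, the inequality fails because $P\ne0$. The form $g$ takes a positive value because $R\ne0$. Fact 2.1 therefore gives a point at which both forms are positive, and we may perturb it so that $M^*x\ne0$. Since $f=\gamma\varphi_A(x,y)$ when $\theta=\beta$, any real $\theta$ slightly below $\beta$ will do.

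**Step 3: a divergent instance.** In Case I, define
$$Bu=\frac{\langle u,s\rangle}{\langle Rx,s\rangle}\,s.$$
Then $B(Rx)=s$. This map is $W^{-1}$-cocoercive because $\|s\|^2_{W^{-1}}<\langle Rx,s\rangle$.

By Lemma A.2, there is a linear $A$ with $Ax=y$ and $\varphi_A(x',Ax')>0$ for all $x'\ne0$. It is real in Case I and complex-linear in Case II. Put $z=\theta Tr$ and $X=\gamma A+\gamma PBR+L$. Then $Xx=Mz\ne0$, so there is an invertible $X'$ with $X'x=Xx$. For all sufficiently small $\epsilon>0$, replacing $A$ by $A+\epsilon\gamma^{-1}(X'-X)$ preserves its two properties and makes $X$ invertible.

We have obtained a test problem with solution $0$, after doubling the operators in Case I. Starting from $z^0=z$ with constant relaxation $\lambda$, linearity gives
$$z^k=(1-\lambda/\theta)^kz,\qquad r^k=(1-\lambda/\theta)^kr.$$
For $\lambda>\lambda_0:=\max\{0,2\operatorname{Re}\theta\}$ we have $|1-\lambda/\theta|>1$. Since $\lambda_0<2\beta$, this proves the last assertion of the theorem and the implication (c)⇒(b). ∎

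*Proof of Corollary 3.8.* Sufficiency follows from Theorems 3.3 and 3.6. Conversely, suppose that $T$ and $\lambda$ work on all test problems. For the operator $A$ chosen in Step 1, whose construction did not use (b), the map $\Psi_\gamma=M^*X^{-1}M$ is invertible. If $T$ were singular, a starting point with $0\ne\Psi_\gamma z^0\in\ker T$ would be stationary with nonzero residual. So $T$ is invertible. By the last assertion of Theorem 3.7, it is $(\lambda/2)$-admissible. Theorem 3.3 then gives (3.4). ∎

## 6. Concluding remarks

A single quadratic inequality governs the splitting scheme of [1]. It yields the convergence theorem of that paper together with several extensions, and it gives the exact parameter range in each of the two original regimes. When a gain is allowed, the inequality reduces to a balance condition on the problem and a condition on the implicit step.

The converse has three limits. It does not cover the mixed regime $V\ne0$, $B\ne0$, where our conditions are only shown to be sufficient. It does not decide what happens at the endpoint $\lambda=2\beta^*$. It also concerns all $(U,V)$-semimonotone operators, as does [1, Theorem 3.5], so block-diagonal operators may admit a larger range. On the practical side, the gain (3.5) can be dense even when $L$ and $M$ are sparse, and we have not optimized the number of forward evaluations in Algorithm 2.

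## Appendix A. Auxiliary results on linear operators

The first lemma is the classical positive completion of a block band matrix [12], and it is a form of the elimination lemma [15]. We include a proof because we need it without invertibility or closed-range assumptions.

**Lemma A.1.** *Let $\psi(v)=\langle v,Sv\rangle$ be a quadratic form on $\mathcal X_0\oplus\mathcal X_1\oplus\mathcal X_2$, with blocks $S_{ij}$ for this decomposition. Suppose that $\psi$ is nonnegative on $\mathcal X_0\oplus\mathcal X_1$ and on $\mathcal X_0\oplus\mathcal X_2$. Then there is a bounded $F:\mathcal X_1\to\mathcal X_2$ with $\psi(v)+\langle v_2,Fv_1\rangle\ge0$ for all $v$. If $S_{00}$ has closed range, one can take $F=2(S_{20}S_{00}^\dagger S_{01}-S_{21})$.*

*Proof.* For $j=1,2$, the Cauchy–Schwarz inequality for nonnegative forms gives
$$|\langle v_0,S_{0j}v_j\rangle|\le\|S_{00}^{1/2}v_0\|\,\langle v_j,S_{jj}v_j\rangle^{1/2}.$$
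By the Riesz representation theorem on the closure of $\operatorname{ran}S_{00}^{1/2}$, there are bounded operators $Z_j$ into that closure with $S_{0j}=S_{00}^{1/2}Z_j$ and $Z_j^*Z_j\preceq S_{jj}$. Put $F=2(Z_2^*Z_1-S_{21})$. Then
$$\psi(v)+\langle v_2,Fv_1\rangle=\|S_{00}^{1/2}v_0+Z_1v_1+Z_2v_2\|^2+\sum_{j=1}^2\langle v_j,(S_{jj}-Z_j^*Z_j)v_j\rangle\ge0.$$
If $S_{00}$ has closed range, then $Z_j=(S_{00}^{1/2})^\dagger S_{0j}$, which gives the formula. ∎

**Lemma A.2.** *Let $(U,V)$ be regular, and let $\mathcal O$ be the set of linear operators $A$ with $\varphi_A(x,Ax)>0$ for all $x\ne0$. Then $\mathcal O$ is nonempty and open, and its members are maximally $(U,V)$-semimonotone. If $x\ne0$ and $\varphi_A(x,y)>0$, then $Ax=y$ for some $A\in\mathcal O$. The same statements hold for complex-linear operators on the doubled space.*

*Proof.* Openness follows from compactness of the unit sphere. By Sylvester's law of inertia, $(x_1,y_1)=(x,y)$ extends to a basis $(x_j,y_j)_{j=1}^n$ of a subspace on which $\varphi_A$ is positive definite. A small perturbation of $x_2,\dots,x_n$ keeps the Gram matrix positive definite and makes $(x_j)$ a basis of $\mathcal H$. Define $Ax_j=y_j$. Since $\varphi_A$ is positive on a nonempty open set, this also shows that $\mathcal O\ne\varnothing$.

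The graph of any $A\in\mathcal O$ is complementary to an $n$-dimensional subspace on which $\varphi_A$ is negative definite. Every point outside the graph therefore differs from a graph point by a vector at which $\varphi_A$ is negative. This proves maximality. The argument is the same over $\mathbb C$. ∎
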